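# A short proof of Ingster's sharp bounds for adaptive detection of a high-dimensional signal

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G10, 62G20.

*Key words and phrases.* Adaptive testing, minimax second kind error, sparse Gaussian mean, clipped scores.

## Abstract

A vector $x\sim N(v,I_n)$ is observed, and $v=0$ is tested against a union of alternatives. Each alternative is either the set of vectors with $k$ coordinates $\pm b$ and the others zero, or an $l_q$-ball with an $l_p$-ball removed, where $p,q$ are bounded away from zero and $p=o(\log n)$. Ingster found the asymptotics $(1-\alpha)\Phi(-R_n)$ of the minimax second kind error when the signal level is at most $(1-c)\sqrt{2\log n}$ and the signal strength exceeds by $R_n$ a growing boundary subject to a Lipschitz and an integral condition.

We give a short self-contained proof of his lower and upper bounds in both problems. It uses monotone statistics clipped at one common level. For balls with $p>q$, the lower bound needs the effective number of signals to exceed a constant. This condition is implicit in the original proof and is not needed for the sharp asymptotics. We show that the lower bound is false without it.

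## 1 Statement of the problems

Let $P_v$ be the law of $x\sim N(v,I_n)$. For a test $\psi:\mathbb R^n\to[0,1]$, a level $\alpha\in(0,1)$ and a set $V\subset\mathbb R^n$ put
$$\beta(\psi,v)=E_v(1-\psi),\qquad \beta_n(\alpha,V)=\inf_{E_0\psi\le\alpha}\ \sup_{v\in V}\beta(\psi,v).$$
We consider the two families of alternatives studied by Ingster [7].

In the *multi-channel problem* (MCP), $\theta=(b,k)$ with $b>0$ and $k\in\{1,\dots,n\}$. The set $V_n(\theta)$ consists of the vectors with $k$ coordinates equal to $\pm b$ and the others zero.

In the *balls problem* (BP), $\theta=(D_1,D_2,p,q)\in(0,\infty)^4$ and
$$V_n(\theta)=\Big\{v:\ \sum|v_i|^p\ge D_1^p,\ \ \sum|v_i|^q\le D_2^q\Big\}\ne\emptyset .$$
As in [7, Section 3.2], we fix $\delta>0$ and a sequence $p_n\to\infty$, $p_n=o(\log n)$. We assume throughout that $\min(p,q)\ge\delta$ and $p\le p_n$.

The adaptive problem is to find the asymptotics of $\beta_n(\alpha,V_n(\Theta_n))$ for the union $V_n(\Theta_n)=\bigcup_{\theta\in\Theta_n}V_n(\theta)$.

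Section 2 recalls the quantities that govern the answer and discusses earlier work. Section 3 states the results. The lower bound is proved in Section 4 and the upper bound in Section 5. The four lemmas are proved in the Appendix.

Below, $X$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$, and $Ef$ means $Ef(X)$. The letters $c,C$ denote positive constants independent of $n$. All estimates are for large $n$ and are uniform over the indicated parameters.

## 2 Previous results

### 2.1 Level and strength of a signal

Put
$$\ell_b(t)=e^{-b^2/2}\cosh bt,\qquad \xi_b=\ell_b-1 .$$
For even $f$ one has $Ef(X+s)=Ef\ell_s$. Also
$$\ell_a\ell_b=\tfrac12\big(e^{ab}\ell_{a+b}+e^{-ab}\ell_{a-b}\big),\qquad E\xi_a\xi_b=\cosh ab-1 .\tag{2.1}$$

In BP a pair $(b,k)$ is attached to $\theta$ as follows. The function $r(b)=b^2\coth(b^2/2)$ increases from $2$ to $\infty$. Let $b(p)$ solve $r(b)=p$ if $p>2$, and put $b(p)=0$ otherwise. Then $b$ is the point nearest to $b(p)$ in the interval
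$$I=\big\{s>0:\ (D_1/s)^p\le n,\ \ (D_1/s)^p\le (D_2/s)^q\big\},\tag{2.2}$$
and $k=(D_1/b)^p$, which need not be an integer. This restates the case-by-case definition of [11] and [7, Lemma 1.1].

In both problems put $h=k/n$ and define the strength $u=u(\theta)\ge0$, as in [7, (2.6)], by
$$u^2=nE\big[h^2\xi_b^2;\ h\xi_b<1\big].$$
For known $\theta$, the error in the Gaussian regime is $\Phi(\Phi^{-1}(1-\alpha)-u)+o(1)$; see [4, 5].

### 2.2 The adaptive problem

Spokoiny [10] showed that adaptation in testing can have an iterated-logarithm price. For MCP and BP the exact price is given by Theorems 3.3, 3.4 and Corollary 3.1 of [7]. The subject is treated again in [8, 9]. We have not been able to consult those texts, so our comparisons refer to [7].

From [7] we keep the scale $z$, the scan over a grid of levels, and the truncated mixture analysed by a central limit theorem under a tilted law. The last device goes back to [3, 6]. Our use of the log-concavity of $\Phi$ and the form of the minorant (6.5) have counterparts in [7, Sections 6.6.3 and 6.5.2]. Counting exceedances is Tukey's idea; see [2]. For known parameters, detectability is described through a truncated second moment and a tail mass in [1, Theorem 2.1].

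The simplification comes from four changes.

1. All scores are clipped at one level, exceeded by a slowly growing number of null observations. One covariance formula then replaces the separate correlation estimates of [7].
2. Clipped scores are monotone in $|x_i|$. This bounds their variance under every alternative in a few lines, in place of [7, Propositions 6.3–6.5].
3. Jensen's inequality for power series replaces the Kuhn–Tucker analysis of the extremal problems and its many cases.
4. Factors $e^{o(w)}$, where $w$ is the boundary, do not affect the answer. So no Berry–Esseen estimate is needed.

No result of the cited papers is used in the proofs. Besides elementary inequalities, we use the Neyman–Pearson lemma, the Lindeberg theorem in dimensions one and two, and Bernstein's inequality. The last says that a sum $S$ of independent centred variables bounded by $\varepsilon$, with $\operatorname{Var}S=1$, satisfies
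$$P(S>t)\le\exp\Big(-\frac{t^2}{2(1+\varepsilon t/3)}\Big),\qquad t>0.\tag{2.3}$$

## 3 Main results

### 3.1 The bounds

Put $b^*=\sqrt{(\log n)/2}$ and
$$z(b)=\begin{cases}b,& b\le b^*+1,\\ b^*+1+\log(b-b^*),& b\ge b^*+1,\end{cases}\qquad z^*=z(2b^*).$$
Write $b(z)$ for the inverse function. Let $0\le z_1<z_2\le z^*$ and let $w$ be a positive function on $[z_1,z_2]$. All three depend on $n$. Assume:

**W1.** $|w^2(z)-w^2(z')|\le C|z-z'|$.

**W2.** $w_*=\min w\to\infty$.

**W3.** $\int_{z_1}^{z_2}\Phi(-w(z))\,dz\asymp1$.

Let $R_n$ be any real sequence.

**Theorem 3.1 (lower bound).** *Assume W1–W3. Suppose that for every $z\in[z_1,z_2]$ there is $\theta\in\Theta_n$ with $b=b(z)$ and $u\le w(z)+R_n+o(1)$. In BP suppose also that these $\theta$ satisfy*
$$k\ge m:=\lceil4/\delta\rceil\quad\text{whenever } p>q \text{ and } b\le1.1\,b^*.\tag{3.1}$$
*Then $\beta_n(\alpha,V_n(\Theta_n))\ge(1-\alpha)\Phi(-R_n)+o(1)$.*

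**Theorem 3.2 (upper bound).** *Assume W1–W3 and $z_2\le z^*-c$. Suppose that every $\theta\in\Theta_n$ has $z(b)\in[z_1,z_2]$ and $u\ge w(z(b))+R_n$. Then $\beta_n(\alpha,V_n(\Theta_n))\le(1-\alpha)\Phi(-R_n)+o(1)$.*

**Corollary 3.1.** *Assume W1–W3 and $z_2\le z^*-c$. Let $\Theta_n$ consist of all $\theta$ with $z(b)\in[z_1,z_2]$ and $u\ge w(z(b))+R_n+o(1)$. Then in both problems*
$$\beta_n(\alpha,V_n(\Theta_n))=(1-\alpha)\Phi(-R_n)+o(1).$$

**Remark 3.1.** We use W3 only through
$$\int_{z_1}^{z_2} e^{-w^2/2-\sqrt w}\,dz\le C,\qquad \int_{z_1}^{z_2} e^{-w^2/2+\sqrt w}\,dz\ge c.\tag{3.2}$$
So the variants W3a and W3b of [7, Remark 3.2] are covered too. The second inequality gives $z_2-z_1\to\infty$ and $w_*^2\le C\log z^*$. Hence $\max w^2\le Cb^*$ by W1.

By passing to subsequences on which $R_n$ converges in $[-\infty,\infty]$, and by monotonicity in $R_n$, it suffices to prove the theorems with a real constant $R$ in place of $R_n$ and $R_n+o(1)$.

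### 3.2 An example

Condition (3.1) is absent from the statement of [7, Theorem 3.3]. The proof there assumes, in (4.13), that $u$ is bounded away from zero. That is stronger than (3.1), since $u^2\le k^2e^{b^2}/n\le k^2n^{-1/3}$ for $b\le1.1b^*$.

The condition cannot be dropped. Take $[z_1,z_2]=[b^*/2,b^*]$ and the constant $w$ with $\Phi(-w)=1/b^*$. For $b$ in this interval let
$$p=\tfrac15,\quad q=\tfrac1{10},\quad D_1=(3/2)^{5}b,\quad D_2=(3/2)^{10}b .$$
The attached pair is $(b,3/2)$, so $u\to0$. The other hypotheses of Theorem 3.1 therefore hold with $R_n=0$.

For $v\in V_n(\theta)$ the numbers $s_i=(|v_i|/b)^q$ satisfy $\sum s_i\le3/2\le\sum s_i^2$. Their maximum $s$ obeys $s\ge1$ and $s^2+(3/2-s)^2\ge3/2$, so $s\ge(3+\sqrt3)/4$. Thus $\max|v_i|=s^{10}b>5b\ge2.5b^*$. Both errors of the test $\max|x_i|>2b^*$ tend to zero, and the lower bound fails.

### 3.3 Clipped scores

Define $N$ and $H$ by
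$$N=\sqrt{w_*},\qquad nP(|X|>H)=N .$$
Then $n\varphi(H)\asymp NH$, and so $0\le2b^*-H\to0$. Put
$$\bar\xi_b(t)=\xi_b(\min(|t|,H)),\qquad \sigma_b^2=n\operatorname{Var}\bar\xi_b,\qquad g_b=\frac{\bar\xi_b-E\bar\xi_b}{\sigma_b},$$
$$\varepsilon_b=\frac{\ell_b(H)-\ell_b(0)}{\sigma_b},\qquad \rho(a,b)=nEg_ag_b .$$
The function $g_b$ is nondecreasing in $|t|$, with $Eg_b=0$, $nEg_b^2=1$ and $|g_b|\le\varepsilon_b$. Clipping reduces variance, so $\sigma_b\le\sqrt{2n}\sinh(b^2/2)$ by (2.1).

**Lemma 3.1.** *For $0<b\le H$,*
$$\sigma_b\ge c\sqrt n\,b^2,\qquad \varepsilon_b\le Ce^{(z(b)-z^*)/2}.\tag{3.3}$$
*There is a constant $b_0\ge1$ such that for $b_0\le a\le b\le H$ and $\Delta=z(b)-z(a)$,*
$$\varepsilon_a\le C\varepsilon_b,\qquad 0\le\rho(a,b)\le Ce^{-\Delta/4},\tag{3.4}$$
$$\rho(a,b)\ge1-\Delta-C\big(N\varepsilon_b^2+e^{-a^2/3}\big)\quad\text{if } b^*+1\notin(a,b).\tag{3.5}$$

**Lemma 3.2.** *Let $b_0\le b\le(1-c_0)H$ with $c_0>0$ fixed, and let $0<h\le1$. Then*
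$$\xi_b(H)\asymp\sigma_b\varepsilon_b,\qquad nE(\xi_b-\bar\xi_b)\le CN\sigma_b\varepsilon_b,\tag{3.6}$$
$$u^2\le(1+n^{-c})h^2\sigma_b^2+N,\tag{3.7}$$
$$h^2\sigma_b^2\le u^2+N\quad\text{if }\ \varepsilon_b\min(u,h\sigma_b)\to0.\tag{3.8}$$

Call $z\in[z_1,z_2]$ *regular* if $z^*-z\ge\sqrt{w(z)}$. At a regular point, by the definition of $z(b)$ and by (3.3),
$$b(z)\le(1+o(1))b^*,\qquad \varepsilon_{b(z)}\le Ce^{-\sqrt{w(z)}/2}.\tag{3.9}$$
At any other point $z^*-z\le w(z)$.

We shall often use that $|X+s|$ is stochastically increasing in $|s|$.

## 4 Lower bounds

### 4.1 Mixtures of product densities

**Lemma 4.1.** *Fix $R'\in\mathbb R$. For each $n$ let $w_l\le\log n$ be finitely many numbers with $\min w_l\to\infty$, and put $U_l=w_l+R'$. Let $Z_l$ be functions with $EZ_l=0$ and $nEZ_l^2=U_l^2$ such that, uniformly,*
$$\sup|Z_l|\to0,\qquad nEZ_l^2|Z_j|\to0\ \ (\text{all } l,j),\qquad nEZ_lZ_j\to0\ \ (l\ne j).\tag{4.1}$$
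*Let $(\pi_l)$ be a probability vector with*
$$\pi_l\le\exp(-w_l^2/2+C\sqrt{w_l}),\tag{4.2}$$
*and put $L_l=\prod_i(1+Z_l(x_i))$. Then every test $\psi$ of level $\alpha$ satisfies*
$$\sum_l\pi_lE_0L_l(1-\psi)\ge(1-\alpha)\Phi(-R')+o(1).$$

The proof is in Section 6.1.

### 4.2 Proof of Theorem 3.1

Fix $R'>R$. It suffices to obtain the bound $(1-\alpha)\Phi(-R')+o(1)$.

**Choice of the levels.** Let $\mathcal Z$ be the compact set of regular points $z\ge w_*$. The points $z<w_*$ contribute at most $w_*e^{-w_*}$ to the second integral in (3.2). The irregular points contribute at most $\int e^{-w_*-(z^*-z)}dz\le e^{-w_*}$. So the integral over $\mathcal Z$ stays bounded away from zero.

Let $t_1=\min\mathcal Z$ and write $w_l=w(t_l)$. Let $t_{l+1}$ be the least point of $\mathcal Z$ not below $t_l+\sqrt{w_l}$, as long as there is one. The intervals $[t_l,t_l+\sqrt{w_l})$ cover $\mathcal Z$. By W1, $\sum_l\exp(-w_l^2/2+C\sqrt{w_l})\ge1$ for a large enough $C$. Hence weights satisfying (4.2) exist.

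Put $b_l=b(t_l)$, $U_l=w_l+R'$ and $Z_l=U_lg_{b_l}$. The first two conditions in (4.1) follow from (3.9), since
$$\sup|Z_l|\le U_l\varepsilon_{b_l},\qquad nEZ_l^2|Z_j|\le U_l^2U_j\min(\varepsilon_{b_l},\varepsilon_{b_j}).$$
For $l<j$ the distance $\Delta=t_j-t_l$ is at least $\sqrt{w_l}$, so $w_l,w_j\le C\Delta^2$ by W1. Then (3.4) gives $0\le nEZ_lZ_j\le C\Delta^4e^{-\Delta/4}\to0$. Thus Lemma 4.1 applies.

**Choice of the alternatives.** Let $\theta_l$ be the parameter that the hypothesis provides at $t_l$. We drop the index $l$ from $b,k,h,U$, and put $b'=e^{1/4}b$. By (3.8) and (3.9),
$$h\sigma_b\le w_l+R+o(1).\tag{4.3}$$
In particular $h\to0$, by (3.3).

The set $V_n(\theta_l)$ contains a vector $v^l$ whose first $m$ coordinates lie in $[0,b']$, whose next $\lceil k\rceil$ coordinates lie in $[0,b]$, and whose other coordinates vanish. In MCP this is clear, with $m=0$. In BP write $\{k\}=k-\lfloor k\rfloor$ and take the nonzero coordinates as follows.

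* If $p\le q$, take $\lfloor k\rfloor$ coordinates $b$ and one coordinate $b\{k\}^{1/p}$.
* If $p>q$, use (3.1) to take $m$ coordinates $b(1+\{k\}/m)^{1/p}\le b'$ and $\lfloor k\rfloor-m$ coordinates $b$.

In both cases $\sum(v_i/b)^q\le\sum(v_i/b)^p=k$. So $v^l\in V_n(\theta_l)$ by (2.2).

Draw $l$ with probability $\pi_l$, and apply a uniformly random permutation and random signs to $v^l$. This prior is supported by $V_n(\Theta_n)$. Its likelihood ratio is an average of products $\prod_i\ell_{v_i}(x_i)$. It is thus a symmetric nondecreasing function of $|x_1|,\dots,|x_n|$, and so is the Neyman–Pearson test $\psi$ of level $\alpha$. Therefore
$$\beta_n(\alpha,V_n(\Theta_n))\ge\sum_l\pi_l\beta(\psi,v^l),$$
and $\beta(\psi,v)$ is symmetric and nonincreasing in each $|v_i|$. By Lemma 4.1 it remains to show that
$$\beta(\psi,v^l)\ge E_0L_l(1-\psi)+o(1).\tag{4.4}$$

**Proof of (4.4).** Let $h'=U/\sigma_b$, which tends to zero. Let $Q$ have density $1+h'\xi_b$ with respect to $N(0,1)$. It is the law of an observation that carries a signal $\pm b$ with probability $h'$. Let $Q'=N(b',1)$.

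We have $n/\sigma_b\ge\sqrt n\,e^{-b^2/2}\ge n^{1/5}$. By (4.3), $nh'-k\ge cn/\sigma_b$, while $nh'=Un/\sigma_b$. Chebyshev's inequality shows that a binomial $(n-m,h')$ variable is at least $\lceil k\rceil$ with probability $1-o(1)$. By monotonicity,
$$\beta(\psi,v^l)\ge\int(1-\psi)\,d(Q'^{\,m}\times Q^{n-m})+o(1).$$

We now replace the factors $Q'$ by $Q$ one at a time. Since $\psi$ is symmetric, the position of the factor being replaced may be averaged over $n'\ge n-m$ coordinates, the rest of which have law $Q$. The resulting density with respect to $Q^{n'}$ is the average of the $n'$ variables $(dQ'/dQ)(x_i)$. Its variance is at most $2e^{b'^2}/n'\le n^{-1/10}$, by (3.9). So the $m$ replacements change the integral by $o(1)$.

Finally, $1+Z_l=1+h'(\bar\xi_b-E\bar\xi_b)$. By (3.6) and (3.9), the $L_1$-distance between $Q^n$ and $L_l\,dP_0$ is at most
$$2nh'E(\xi_b-\bar\xi_b)\le CNU\varepsilon_b\to0.$$
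This proves (4.4) and the theorem. $\square$

### 4.3 Proof of Corollary 3.1

The upper bound is Theorem 3.2. For the lower bound we may assume that $R_n$ has a limit smaller than a real number $R$. The preceding proof used its hypothesis only at points $z\in\mathcal Z$. At such a point take $b=b(z)$ and $k=\lceil n(w(z)+R)/\sigma_b\rceil$, so that $n^{1/5}\le k\le n$. By (3.7)–(3.9), $u=w(z)+R+o(1)$.

In BP this pair is attached to $(bk^{1/p},bk^{1/q},p,q)$ for any fixed $p>q\ge\delta$, since then $I=[b,\infty)$ and $b\to\infty$. So in both problems $\Theta_n$ contains the required parameters, and (3.1) holds. Now let $R$ decrease to $\lim R_n$. $\square$

## 5 Upper bounds

### 5.1 Test procedure

Form a grid in $[z_1,z_2]$ by starting at $z_1$ and stepping from $t$ to $t+w(t)^{-2}$. Add the point $z_2$, and add $b^*+1$ if it lies in the interval. By W1, the grid neighbours of any $z$ are within $2w(z)^{-2}$ of it, and at most $Cw(z)^2$ grid points are within distance $1$ of it. Put
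$$K=\#\{i:|x_i|>H\},\qquad S_a=\sum_ig_a(x_i).$$
The test $\psi$ rejects if at least one of the following events occurs:

* $\max|x_i|>3H/2$;
* $K>N+N^{2/3}$;
* $S_{b(t)}>w(t)+w(t)^{-1/4}$ for some grid point $t>0$.

We show that $E_0\psi\to0$ and that $\beta(\psi,v)\le\Phi(-R)+o(1)$ on $V_n(\Theta_n)$. Theorem 3.2 then follows by using the test $\alpha'+(1-\alpha')\psi$ with $\alpha'=\alpha-E_0\psi$.

### 5.2 The first kind errors

The first event has probability at most $2n\Phi(-3H/2)\to0$. The second has probability at most $N^{-1/3}$, by Chebyshev's inequality.

Apply (2.3) to $S_{b(t)}$ and write $w=w(t)$. At a regular point $\varepsilon_{b(t)}w^3\to0$, so the probability is at most $Ce^{-w^2/2-w^{3/4}}$. At an irregular point we use only $\varepsilon_{b(t)}\le C$, which gives the bound $e^{-2cw}\le e^{-cw-c(z^*-t)}$.

By W1, both bounds change by a bounded factor over a unit distance. Their sum over the grid is therefore at most
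$$C\int_{z_1}^{z_2}w^2\Big(e^{-w^2/2-w^{3/4}}+e^{-cw-c(z^*-z)}\Big)dz .$$
This tends to zero by W2 and (3.2).

### 5.3 The second kind errors

The shape of the alternatives enters only through the next lemma, proved in Section 6.3.

**Lemma 5.1.** *Let $v\in V_n(\theta)$ in either problem.*

*1. If $a\ge b$, then*
$$\sum_i(\cosh av_i-1)\ge2k\sinh(a^2/2)\sinh(b^2/2)\,e^{-(a-b)^2}.$$

*2. Let $H/20\le b\le(1-c_0)H$ with $c_0>0$ fixed, and let $\max|v_i|\le2H$. Let $f$ be either $\mathbf 1_{\{|t|>H\}}$ or $g_a$ with $b/2\le a\le b$. Put $F(s)=Ef(X+s)-Ef(X)$. Then $\sum_iF(v_i)\ge kF(b)$.*

Take $\theta\in\Theta_n$ and $v\in V_n(\theta)$, and write $w=w(z(b))$. The assumption $z_2\le z^*-c$ gives $b\le(1-c_0)H$ for some $c_0>0$.

If $\max|v_i|>2H$, the first rejection event has probability $1-o(1)$. If $E_vK>N+2N^{2/3}$, so does the second, because $\operatorname{Var}_vK\le E_vK$. We may therefore assume
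$$\max|v_i|\le2H,\qquad E_vK\le N+2N^{2/3}.\tag{5.1}$$
We claim that for some $a$ such that $z(a)$ is a grid neighbour of $z(b)$,
$$\mu:=E_vS_a\ge w+R+o(1),\qquad w\varepsilon_a\to0.\tag{5.2}$$

**The case $b\le H/20$.** Take the right neighbour, so that $0\le a-b\le2w^{-2}$. By (3.3), $\varepsilon_a\le e^{-cH}$. Hence $w\varepsilon_a\to0$ by Remark 3.1.

We have $0\le\xi_a(t)-\bar\xi_a(t)\le a^2t^2e^{a|t|}\mathbf 1_{\{|t|>H\}}$. By (5.1),
$$E_vx_i^8e^{4a|x_i|}\le CH^8e^{8aH+8a^2}\le n^{0.84+o(1)}.$$
Hölder's inequality and (3.3) now bound the loss due to clipping:
$$\sum_iE_v(\xi_a-\bar\xi_a)(x_i)\le a^2\big(n^{1.84+o(1)}\big)^{1/4}(E_vK)^{3/4}\le a^2n^{0.47}=o(\sigma_a).$$
Since $E\bar\xi_a\le0$, (2.1) gives $\mu\ge\sigma_a^{-1}\sum_i(\cosh av_i-1)+o(1)$. Also $\sigma_a\le\sqrt{2n}\sinh(a^2/2)$ and $u\le h\sqrt{2n}\sinh(b^2/2)$. By Lemma 5.1, $\mu\ge ue^{-(a-b)^2}+o(1)$, which proves (5.2).

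**The case $b>H/20$.** Take the left neighbour. Then $0\le b-a\le2b^*w^{-2}$, so $a\ge b/2$. By (3.7), $h\sigma_b\ge w+R+o(1)$. Apply Lemma 5.1 to the indicator, and use (5.1) and (3.6):
$$2N^{2/3}\ge E_vK-N\ge nhE[\xi_b;|X|>H]\ge Nh\xi_b(H)\ge cNh\sigma_b\varepsilon_b .$$
Thus $w\varepsilon_b\le CN^{-1/3}$. It follows from (3.4) that $w\varepsilon_a\to0$, and from (3.5) that $\rho(a,b)\ge1-o(1/w)$.

Now apply Lemma 5.1 to $g_a$. Since $g_a>0$ wherever $\xi_b\ne\bar\xi_b$,
$$\mu\ge nhEg_a\xi_b\ge nhEg_a\bar\xi_b=h\sigma_b\,\rho(a,b)\ge w+R+o(1).$$
This proves (5.2).

**Conclusion.** Write $g=g_a$, $\varepsilon=\varepsilon_a$ and $\mu_i=E_vg(x_i)\in[0,\varepsilon]$. Both functions $2\varepsilon g\pm g^2$ are nondecreasing in $|t|$. Hence $|E_vg^2(x_i)-Eg^2|\le2\varepsilon\mu_i$. Summing over $i$ and using $\mu_i^2\le\varepsilon\mu_i$, we get
$$|\operatorname{Var}_vS_a-1|\le3\varepsilon\mu .$$

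By W1 the threshold for $S_a$ is $w+o(1)$. If $\mu>2w$, Chebyshev's inequality gives $\beta(\psi,v)\to0$. Otherwise $\varepsilon\mu\to0$, and $S_a-\mu$ is asymptotically standard normal by the Lindeberg theorem. Then
$$\beta(\psi,v)\le\Phi(w-\mu)+o(1)\le\Phi(-R)+o(1).$$
Theorem 3.2 is proved. $\square$

## 6 Appendix

### 6.1 Proof of Lemma 4.1

Let $Y_l=L_l\mathbf 1\{\log L_l\le w_l^2/2-w_l^{3/4}\}$. We claim that, uniformly,
$$E_0Y_l\to\Phi(-R'),\qquad E_0Y_lY_j\to\Phi(-R')^2\quad(l\ne j).\tag{6.1}$$

Take any sequence of pairs $l\ne j$. We have $E_0L_lL_j=(1+EZ_lZ_j)^n\to1$. Under the probability law proportional to $L_lL_j\,dP_0$ the coordinates are independent, each with density $(1+Z_l)(1+Z_j)(1+o(1/n))$. Write $\tilde E$ for the corresponding expectation and $W_l=\log(1+Z_l)$. Since $(1+Z_l)W_l=Z_l+Z_l^2/2+O(|Z_l|^3)$, condition (4.1) gives
$$n\tilde EW_l=U_l^2/2+o(1),\qquad n\tilde EW_l^2=U_l^2+o(1),\qquad n\tilde EW_lW_j=o(1).$$
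The terms $n(\tilde EW_l)^2$ tend to zero, and so does $\sup|W_l|$. The same holds with $l$ and $j$ interchanged.

By the Lindeberg theorem, the variables $(\log L_l-U_l^2/2)/U_l$ and $(\log L_j-U_j^2/2)/U_j$ are asymptotically independent and standard normal under this law. Moreover
$$(w_l^2/2-w_l^{3/4}-U_l^2/2)/U_l\to-R'.$$
This proves the second limit in (6.1). The first follows in the same way with $Z_j$ replaced by $0$.

By (4.2), $\max_l\sup_x\pi_lY_l\to0$. So the diagonal terms in the second moment of $Y=\sum\pi_lY_l$ have sum $o(1)$. Then (6.1) shows that $Y\to\Phi(-R')$ in $L_2(P_0)$. Hence
$$\sum_l\pi_lE_0L_l(1-\psi)\ge E_0Y(1-\psi)\ge(1-\alpha)\Phi(-R')+o(1).\qquad\square$$

### 6.2 Properties of the clipped scores

The Mills ratio
$$M(d)=\Phi(-d)/\varphi(d)=\int_0^\infty e^{-dy-y^2/2}dy$$
is decreasing and log-convex. For $d>0$, the product $dM(d)$ increases and $1/(d+1)\le M(d)\le1/d$.

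For $1\le a\le b\le H$ put $\lambda_b=e^{bH-b^2/2}$ and
$$A(a,b)=\tfrac12e^{ab}\Phi(H-a-b)=\tfrac12\varphi(H)\lambda_a\lambda_bM(a+b-H).$$
Then $A(a,b)\ge\frac12e^{a^2}\Phi(-a)\ge ce^{a^2/3}$. Since $\lambda_b\to\infty$, we also have $\xi_b(H)\asymp\sigma_b\varepsilon_b\asymp\lambda_b$.

We have $E[\ell_s;|X|\le H]=\Phi(H-s)-\Phi(-H-s)$ and $e^{ab}\Phi(-H-a-b)\le1$. Therefore
$$\tfrac12E\big[e^{ab}\ell_{a+b}\pm e^{-ab}\ell_{a-b};\ |X|\le H\big]=A(a,b)+O(1).\tag{6.2}$$

Finally put $\gamma_b=1/(HM(2b-H))$, which increases with $b$. Here $2b-H=2(b-b^*)+o(1)$. We have $1/M(d)\le Ce^{d/2}$ for $d\le3$ and $1/M(d)\le2d$ for $d\ge2$. Using these for $b\le b^*+1$ and $b\ge b^*+1$ respectively, we get the first of the bounds
$$\gamma_b\le Ce^{z(b)-z^*}\le C,\qquad \varphi(H)\lambda_a\lambda_b/H\le2\gamma_bA(a,b).\tag{6.3}$$
The second holds because $M$ decreases.

**Proof of Lemma 3.1.** By (2.1) and (6.2),
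$$\operatorname{Cov}(\bar\xi_a,\bar\xi_b)=A(a,b)+2\Phi(-H)\ell_a(H)\ell_b(H)+O(1).$$
By (6.3) the middle term lies between $0$ and $4\gamma_bA(a,b)$. Choose $b_0$ large. For $a\ge b_0$ the ratio of the covariance to $A(a,b)$ then lies in $[1/2,C]$ and equals $1+O(\gamma_b+e^{-a^2/3})$.

Taking $a=b$ gives $\sigma_b^2\asymp nA(b,b)$. As $n\varphi(H)\asymp NH$, it follows that $N\varepsilon_b^2\asymp\gamma_b$. This proves $\varepsilon_a\le C\varepsilon_b$, and (3.3) for $b\ge b_0$.

For $b<b_0$ we have $\bar\xi_b(2)-\bar\xi_b(1)\ge cb^2$, so $\sigma_b\ge c\sqrt n\,b^2$. Then $\varepsilon_b\le CH^2e^{b_0H}/\sqrt n\le e^{-z^*/2}$. This completes (3.3).

Put $d=2a-H$, $d'=2b-H$ and $\bar d=(d+d')/2$. The covariance formula gives $\rho(a,b)=\rho_0\exp O(\gamma_b+e^{-a^2/3})$, where
$$\rho_0=e^{-(b-a)^2/2}\frac{\Phi(-\bar d)}{\sqrt{\Phi(-d)\Phi(-d')}}=\frac{M(\bar d)}{\sqrt{M(d)M(d')}} .$$

If $b\le b^*+1$, then $d'\le3$ and $\Delta=b-a$. The first expression and the log-concavity of $\Phi$ give $e^{-\Delta^2/2}\le\rho_0\le Ce^{-\Delta^2/2}$.

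If $a\ge b^*+1$, then $d\ge2$ and $e^{-\Delta}\le d/d'\le2e^{-\Delta}$. The second expression gives
$$\sqrt{d/d'}\le\sqrt{M(d')/M(d)}\le\rho_0\le C\sqrt{d/d'}.$$

In both cases $1-\Delta\le\rho_0\le Ce^{-\Delta/2}$. This proves (3.5), and (3.4) when $b^*+1\notin(a,b)$. In the remaining case split $[a,b]$ at $b^*+1$ and keep the part that is longer in the scale $z$. By the log-convexity of $M$, shrinking the interval increases $\rho_0$. Hence $\rho_0\le Ce^{-\Delta/4}$. $\square$

**Proof of Lemma 3.2.** The first relation in (3.6) was noted above. The second follows from
$$E(\xi_b-\bar\xi_b)\le P(|X+b|>H)\le\frac{2\varphi(H-b)}{H-b}\le\frac{C\varphi(H)\lambda_b}{H}.\tag{6.4}$$
The same chain gives $|E\bar\xi_b|\le n^{-c}$.

On the set $\{h\xi_b<1\}$ we have $|h\xi_b|\le1$. So $u^2\le nh^2E\bar\xi_b^2+N$. As $\sigma_b^2\ge cn$, this proves (3.7).

If $h\xi_b(H)<1$, then $h^2\sigma_b^2\le nh^2E\bar\xi_b^2\le u^2+N$. To prove (3.8), we show that $h\xi_b(H)\ge1$ implies $\varepsilon_b\min(u,h\sigma_b)\ge c$. First, $h\sigma_b\varepsilon_b\ge h\xi_b(H)\ge1$. Next define $T>0$ by $h\xi_b(T)=1$. Since $\min(h\xi_b,1)^2$ is nondecreasing in $h$,
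$$u^2+nP(|X|\ge T)=nE\min(h\xi_b,1)^2\ge\frac{nE\bar\xi_b^2}{\xi_b(H)^2}\ge\varepsilon_b^{-2}.$$

It remains to check that $nP(|X|\ge T)\le Cu^2$. Put $s=1/(2b)$ and note that $T\ge b/2\ge s$. For $t\ge T$ we have $\varphi(t-s)\ge e^{1/8}\varphi(t)$, so
$$P(T-s\le|X|<T)\ge(e^{1/8}-1)P(|X|\ge T).$$
On the event on the left, $1>h\xi_b\ge e^{-1/2}(1+h)-h>1/5$. This gives the required bound. $\square$

### 6.3 Extremal problems: proof of Lemma 5.1

Omit the zero coordinates of $v$ and put $y_i=|v_i|/b$. The function $J(s)=\sum y_i^s$ is convex. We claim that
$$J(p)\ge k,\qquad (r(b)-p)\,J'(p)\ge0.\tag{$*$}$$
In MCP we set $p=2$, and the claim is clear because $J\equiv k$. In BP the first inequality is the $l_p$ constraint. For the second, use (2.2).

* If $r(b)>p$, then $b$ is the left end of $I$. Either $k=n$, so that $J(0)\le k$, or $q<p$ and $(D_2/b)^q=k$, so that $J(q)\le k$. By convexity $J'(p)\ge0$.
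* If $r(b)<p$, then $b$ is the right end of $I$. So $q>p$ and $J(q)\le k$, whence $J'(p)\le0$.

We also use the following form of Jensen's inequality. A nonzero power series $G$ with nonnegative coefficients satisfies
$$G(sy)\ge G(s)\,y^{sG'(s)/G(s)},\qquad s,y>0.\tag{$**$}$$

**Part 1.** By $(*)$ and convexity, $J(r(b))\ge k$. Apply $(**)$ to $G=\cosh-1$ at $s=b^2$, where the exponent equals $r(b)$:
$$\sum_i(\cosh av_i-1)\ge2\sinh^2(b^2/2)\sum_i(ay_i/b)^{r(b)}\ge2k\sinh^2(b^2/2)\,(a/b)^{r(b)} .$$
The function $r(s)-s^2=2s^2/(e^{s^2}-1)$ decreases. So $r(s)-r(b)\le2s(s-b)$ for $s\ge b$, and
$$\log\frac{\sinh(a^2/2)}{\sinh(b^2/2)}-r(b)\log\frac ab=\int_b^a\frac{r(s)-r(b)}s\,ds\le(a-b)^2 .$$
The two displays prove Part 1.

**Part 2.** We first check that $\kappa:=bF'(b)/F(b)\ge c_1b^2$ for a constant $c_1\in(0,1]$.

For the indicator, $F'(b)=\varphi(H-b)-\varphi(H+b)\ge\varphi(H-b)/2$, while $F(b)\le2\varphi(H-b)/(H-b)$. Hence $\kappa\ge b(H-b)/4$.

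The function $g_a$ may be replaced by $f(t)=\ell_a(\min(|t|,H))$ without changing $\kappa$. By (6.2)–(6.4),
$$F'(b)=Ef'(X+b)=ae^{-(a^2+b^2)/2}E[\sinh aX\sinh bX;\,|X|\le H]=a\big(A(a,b)+O(1)\big),$$
$$F(b)\le Ef\ell_b\le A(a,b)+O(1)+\lambda_aP(|X+b|>H)\le CA(a,b).$$
Hence $\kappa\ge cab$, as required.

Put $\eta=\kappa-p$. Since $p=o(b^2)$, we have $\eta\ge c_1b^2/2$ and $r(b)>p$. We now prove that
$$F(by)\ge F(b)\,y^p(1+\eta\log y),\qquad 0<y\le40.\tag{6.5}$$

The function $e^{s^2/2}F(s)=\operatorname{Cov}(f(X),\cosh sX)$ is a power series in $s$. Its coefficients are nonnegative, because $f(X)$ and $X^{2j}$ are both nondecreasing in $|X|$. So $(**)$ gives, for $t\le1/3$,
$$\frac{F(be^t)}{F(b)}\ge\exp\Big(\kappa t-\frac{b^2}2(e^{2t}-1-2t)\Big)\ge\exp(\kappa t-2b^2t^2).\tag{6.6}$$

Let $t=\log y$ and $t_0=c_1/16$. If $\eta t\le-1$, then (6.5) is trivial. If $-1/\eta<t\le t_0$, then $\eta^2\ge4b^2(1+\eta t_0)$ gives
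$$\eta t-\log(1+\eta t)\ge\frac{\eta^2t^2}{2(1+\eta t_0)}\ge2b^2t^2,$$
and (6.5) follows from (6.6). If $t>t_0$, then the monotonicity of $F$ and (6.6) give
$$F(by)/F(b)\ge e^{\kappa t_0/2}\ge40^p(1+4\kappa),$$
because $\kappa\to\infty$ and $p=o(\kappa)$. This proves (6.5).

All the $y_i$ are at most $40$. Summing (6.5) and using $(*)$, we obtain
$$\sum_iF(v_i)\ge F(b)\big(J(p)+\eta J'(p)\big)\ge kF(b).\qquad\square$$
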